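\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title[Branching in Mean Field Type Control]{Branching of Optimal Trajectories in Mean Field Type Control with Partially Degenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the mean field type control problem of Bensoussan, Graber and Yam \cite{BGY}, with dynamics $dX=v\,ds+\sigma\,dw$ and quadratic control cost, outside the convex regime. The costs are smooth, and the running cost may depend on time and contain a small quadratic term. Jacobi's principle says that two optimal controls which agree on an initial interval agree up to the horizon $T$. We prove that it holds throughout this class if and only if $\sigma$ is zero or invertible. For every other $\sigma$ and every $s_*\in(0,T)$, we construct costs such that, for all initial times $t\le s_*$ and \emph{all} initial laws, the value is zero and there are exactly two optimal controls, which separate at $s_*$. Thus uniqueness is not generic, and it does not follow from local smoothness of the value function. For the same initial data, $N$-particle systems controlled within $o(1/N)$ of optimality do not propagate chaos. Without interaction, we show that Jacobi's principle holds for every $\sigma$. The construction rests on a failure of backward uniqueness for a degenerate Kolmogorov equation with a $C^\infty$ gradient drift.
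\end{abstract}

\maketitle

\section{INTRODUCTION}

In this paper we ask when the optimal trajectories of a mean field type control problem can branch. Following a proposal of Lions, Bensoussan, Graber and Yam \cite{BGY} treat this problem on the Hilbert space of square integrable random variables. Their diffusion matrix $\sigma$ is constant and need not be invertible. Under a convexity or short horizon condition they obtain a unique optimal control, and $\sigma$ plays no role in the argument. The same is true of later work in the convex regime, such as \cite{BGY2,BHTY}. It is natural to ask whether this indifference to $\sigma$ survives the loss of convexity.

For nonconvex problems the classical substitute for uniqueness is Jacobi's principle: an optimal trajectory is the only optimal one from each of its interior points \cite{CaS}. For $\sigma=0$ this follows from uniqueness for the Euler--Lagrange equation. For nondegenerate noise it was proved in the mean field setting by Briani and Cardaliaguet \cite{BC}. Cardaliaguet and Souganidis \cite{CS} then found an open dense set of initial times and laws on which the value function is smooth, the optimizer is unique and chaos propagates. Sharp rates on this set were obtained in \cite{CJMS}. Less is known when $\sigma$ is degenerate but not zero. The $N$-particle values converge at an algebraic rate \cite{CDJM}, and limits of optimal particle systems are mixtures of mean field optimizers \cite{La,DPT}. To our knowledge, neither Jacobi's principle nor generic uniqueness has been settled in this case.

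We show that both fail, for every such $\sigma$. In our example the running cost is linear in the law, and the terminal cost is a function of one Fourier coefficient. Up to a prescribed time $s_*<T$ the value function is identically zero. Nevertheless, from every initial law and every initial time $t\le s_*$ there are exactly two optimal controls (Theorem \ref{thm:main}). Along a sequence of population sizes, a nearly optimal particle system chooses between two outcomes at random, so chaos does not propagate (Theorem \ref{thm:particles}). The branching requires interaction: we prove that an ordinary stochastic control problem of the same form satisfies Jacobi's principle for every $\sigma$ and every initial state (Theorem \ref{thm:linear}). For almost every initial state, related uniqueness results follow from the work of Lions and Seeger \cite{LS}.

Our costs have Lipschitz gradients and quadratic growth, as in \cite{BGY}. Unlike those in \cite{BGY,BC,CS}, our running cost depends on time. We do not know whether there is an autonomous example, or one on the torus. To compare like with like, we adapt the known positive results to our class (Proposition \ref{prop:ends}).

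The main step is a nonzero bounded solution of $\partial_\tau\psi=\partial_{x_1}^2\psi+D\phi\cdot D\psi$ in $\R^2$, with $\phi\in C^\infty$, that vanishes after a finite time. Noise in all directions would exclude this for the drifts we use, by the method of Lions and Malgrange \cite{LM}. The idea of passing from one Fourier mode to another infinitely often goes back to Pli\'s \cite{Pl} and Miller \cite{Mi}, whose examples have non-Lipschitz leading coefficients. Bahouri \cite{Ba} showed that degeneracy can destroy unique continuation for sums of squares with a smooth potential. Rowan \cite{Ro} moves mass between Fourier modes by advection to obtain superexponential decay, in infinite time, with full diffusion. Our exact removal of errors uses an iteration on shrinking time intervals, as in the bilinear control theory of Alabau-Boussouira, Cannarsa and Urbani \cite{ACU}. The point specific to our setting is that oscillations in $x_2$ are not damped, and a very weak shear turns them into oscillations in $x_1$.

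We begin with the formulation and the positive results, and then construct the example.

\section{\label{sec:setting}MEAN FIELD TYPE CONTROL PROBLEMS}

\subsection{HILBERT SPACE OF RANDOM VARIABLES}
Fix $\lambda,T>0$ and an $n\times n$ matrix $\sigma$. Let $w$ be an $n$-dimensional Wiener process for a filtration $(\F^s)$ satisfying the usual conditions, with $\F^0$ atomless. The initial state $X$ at time $t$ is square integrable and $\F^t$-measurable. A control is a progressively measurable process $v$ with $\E\int_t^T|v|^2ds<\infty$. The state and the cost are
\begin{gather*}
X(s)=X+\int_t^sv(r)\,dr+\sigma(w(s)-w(t)),\qquad m(s)=\mathcal L_{X(s)},\\
J_{X,t}(v)=\frac\lambda2\,\E\int_t^T|v(s)|^2ds+\int_t^TF(s,m(s))\,ds+F_T(m(T)),
\end{gather*}
and $V(X,t)=\inf_vJ_{X,t}(v)$. We say that \emph{branching occurs} if, for some $(X,t)$ and some $s_0>t$, two distinct optimal controls agree on $[t,s_0]$.

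\subsection{PRELIMINARY ASSUMPTIONS}
Let $d(m,m')$ be the supremum of $\int\varphi\,d(m-m')$ over $|\varphi|\le1$, $|D\varphi|\le1$. We use the following assumptions.
\begin{itemize}
\item[(A1)] $F(s,m)=\frac12\int x\cdot Q(s)x\,m(dx)+G(s,m)$, where $G$ is continuous, and $Q$ is continuous and symmetric with $T^2|Q(s)|\le\lambda$.
\item[(A2)] The functional derivatives $\frac{\partial G}{\partial m}(s,m)(x)$ and $\frac{\partial F_T}{\partial m}(m)(x)$ exist. These functions, and each of their $x$-derivatives, are bounded, jointly continuous, and uniformly Lipschitz in $m$ for $d$.
\end{itemize}
There is no restriction on the size or convexity of $G$ and $F_T$.

\subsection{THE FROZEN PROBLEM}
Given the flow $m(\cdot)$ of a control, the \emph{frozen problem} is the ordinary control problem with the same dynamics and control cost, and with running and terminal costs
\[
\tfrac12x\cdot Q(s)x+\frac{\partial G}{\partial m}(s,m(s))(x),\qquad \frac{\partial F_T}{\partial m}(m(T))(x).
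\]
Let $u(s,x)$ be its value function. By (A1), the Riccati equation $P'=P^2/\lambda-Q$, $P(T)=0$, has a solution on $[0,T]$. Let $\Phi'=-P\Phi/\lambda$ and $\Phi(t)=I$. Taking $v+PX/\lambda$ as the control and $\hat X=\Phi^{-1}X$ as the state removes the quadratic term. What remains is a problem with bounded costs, smooth in $x$, whose value is $\hat u(s,x)=u(s,\Phi x)-\frac12\Phi x\cdot P\Phi x$. The following facts are therefore standard; see \cite[Chapter IV]{FS} and \cite{LSU}.
\begin{itemize}
\item[(F1)] The infimum of the frozen cost from $(X,t)$ is $\E u(t,X)$. Moreover $D^2u\le CI$, with $C$ independent of $\sigma$.
\item[(F2)] If $\sigma$ is invertible, the only optimal control is the feedback $-Du/\lambda$. The function $\hat u$ and its $x$-derivatives are bounded, and
\begin{equation}\label{eq:hat}
\partial_s\hat u+\tfrac12\tr(\hat aD^2\hat u)-\frac1{2\lambda}|(\Phi^{-1})^*D\hat u|^2+\frac{\partial G}{\partial m}(s,m(s))(\Phi x)+\tfrac12\tr(\sigma\sigma^*P)=0
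\end{equation}
in the classical sense, where $\hat a=\Phi^{-1}\sigma(\Phi^{-1}\sigma)^*$.
\item[(F3)] If $u^\epsilon$ is the value with $\sigma\sigma^*$ replaced by $\sigma\sigma^*+\epsilon I$, then $u^\epsilon\to u$ uniformly as $\epsilon\to0$.
\end{itemize}

\begin{lem}\label{lem:frozen}
Under (A1) and (A2), an optimal control is optimal for the problem frozen along its own flow.
\end{lem}
\begin{proof}
Let $v$ be optimal and let $v'$ be any control. Partition the probability space into $K$ events of $\F^0$, each of probability $1/K$. Replacing $v$ by $v'$ on one event changes each $m(s)$ by at most $2/K$ in total variation. By (A2), the change of $J_{X,t}$ equals the change of the frozen cost up to $O(K^{-2})$. The former is nonnegative. Sum over the $K$ events and let $K\to\infty$.
\end{proof}

\section{\label{sec:positive}CASES WITHOUT BRANCHING}

The first statement adapts known arguments \cite{CaS,BC,CS} to our assumptions.

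\begin{prop}\label{prop:ends}
Assume (A1) and (A2). If $\sigma$ is zero or invertible, branching does not occur.
\end{prop}

The second holds for all $\sigma$, and its proof does not use backward uniqueness.

\begin{theorem}\label{thm:linear}
Assume (A1) and (A2), and suppose that $G(s,\cdot)$ and $F_T$ are linear in $m$. Then branching does not occur, whatever $\sigma$ is.
\end{theorem}

Both proofs are given in Appendix \ref{app:A}.

\section{\label{sec:kolmogorov}A STUDY OF A DEGENERATE KOLMOGOROV EQUATION}

\subsection{EXTINCTION IN FINITE TIME}
In this section $x=(x_1,x_2)\in\R^2$. We look for pairs of real functions $(\phi,\psi)$ solving
\begin{equation}\label{eq:K}
\partial_\tau\psi=\partial_{x_1}^2\psi+D\phi\cdot D\psi .
\end{equation}

\begin{theorem}\label{thm:extinction}
Let $\tau_*,\kappa>0$. There are $\phi,\psi\in C^\infty([0,\infty)\times\R^2)$, real analytic in $x$, which solve \eqref{eq:K}, vanish for $\tau\ge\tau_*$, and have the following properties.
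\begin{itemize}
\item[(i)] $\phi=\frac12x\cdot B(\tau)x+\phi^0(\tau,x)$ with $|B|+|B'|\le\kappa$, and at each time one of the two terms is identically zero. The functions $\phi^0$, $\partial_\tau\phi^0$, $\psi$ and each of their $x$-derivatives are bounded.
\item[(ii)] There are times $0=\tau_{j_0}<\tau_{j_0+1}<\cdots$ tending to $\tau_*$, and numbers $A_j>0$ tending to $0$, such that, with $\zeta_j=3\cdot8^j$,
\begin{gather}
\phi=0,\quad\psi=A_je^{-\zeta_j^2(\tau-\tau_j)}\cos(\zeta_jx_1)\qquad\text{for }\tau_j\le\tau\le\tau_j+2^{-j},\label{eq:free}\\
\int_{\tau_j}^{\tau_*}\|D\psi(\tau)\|_\infty^2\,d\tau\le CA_j^2.\label{eq:tail}
\end{gather}
\end{itemize}
\end{theorem}

The solution is glued from pieces, and we use two observations throughout. First, \eqref{eq:K} is linear in $\psi$, so the amplitude of a piece is arbitrary. Second, suppose that $\phi$ is smooth, that $\psi$ and its $x$-derivatives are continuous, and that \eqref{eq:K} holds except at countably many times. Then the equation holds everywhere, and differentiating it shows that $\psi$ is smooth.

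\subsection{PRELIMINARIES}
For $\rho>0$, let $\A_\rho$ be the space of countable sums $\omega=\sum_\xi\hat\omega(\xi)e^{i\xi\cdot x}$, with frequencies $\xi\in\R^2$, such that
\[
\|\omega\|_\rho=\sum_\xi|\hat\omega(\xi)|e^{\rho|\xi|}<\infty .
\]
We write $\|D\omega\|_\rho=\sum|\xi||\hat\omega(\xi)|e^{\rho|\xi|}$. Then $\|D\phi\cdot D\omega\|_\rho\le\|D\phi\|_\rho\|D\omega\|_\rho$, and $\|\omega\|_\rho$ controls the supremum of each derivative of $\omega$.

\begin{lem}\label{lem:cauchy}
Let $0<\delta<\rho$ and let $I$ be a compact interval. Let $D\phi$ and $S$ be continuous on $I$ with values in $\A_\rho$, with $\int_I\|D\phi\|_\rho\,d\tau\le\delta$. Then
\[
\partial_\tau r=\partial_{x_1}^2r+D\phi\cdot Dr+S
\]
has a classical solution that vanishes at the left end of $I$ and satisfies $\|r(\tau)\|_{\rho-\delta}\le\int_I\|S\|_\rho\,d\tau$. Each frequency of $r$ is a frequency of $S$ plus an integer combination of frequencies of $\phi$.
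\end{lem}
\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

Let $M\ge1$. We call $k\in\R^2$ \emph{admissible} if $1\le|k_1|\le|k|\le M$. We set
\[
\psi_k(\tau,x)=e^{-k_1^2\tau}\cos(k\cdot x),
\]
which solves \eqref{eq:K} with $\phi=0$. In the next three lemmas $C$ denotes an absolute constant, and $C_q$ a constant depending only on the integer $q\ge0$.

\subsection{REMOVING A SMALL PERTURBATION}
We first control the equation linearized at $(0,\psi_k)$,
\begin{equation}\label{eq:lin}
\partial_\tau\omega=\partial_{x_1}^2\omega+D\phi\cdot D\psi_k .
\end{equation}

\begin{lem}\label{lem:linear}
Let $k$ be admissible, let $I\subset[0,M^{-2}]$ have length $h$, and let $0<\delta<1<\rho\le3$. For each real $\omega_0\in\A_\rho$ there is a smooth real solution $(\phi,\omega)$ of \eqref{eq:lin} on $I$ such that $\phi$ vanishes near both ends, $\omega$ goes from $\omega_0$ to $0$, and
\begin{align*}
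\|\omega\|_\rho+\|D\omega\|_{\rho-\delta}+\|D\phi\|_{\rho-\delta}&\le e^{CM}h^{-2}\delta^{-5}\|\omega_0\|_\rho,\\
\|\partial_\tau^q\phi\|_{\rho-\delta}&\le e^{C_qM}(h\delta^2)^{-q-2}\|\omega_0\|_\rho .
\end{align*}
\end{lem}
\begin{proof}
Write $e_\xi=e^{i\xi\cdot x}$. It suffices to treat $\omega_0=e_\xi$, then sum and take real parts. Since $\psi_k=\psi_{-k}$, we may assume $\xi\cdot k\ge0$. The basic identity is
\begin{equation}\label{eq:edge}
De_{\xi'}\cdot D\psi_k=\tfrac12e^{-k_1^2\tau}(\xi'\cdot k)\,(e_{\xi'-k}-e_{\xi'+k}).
\end{equation}
Choose $l\in\{1,2\}$ with $|\xi_1+lk_1|\ge|k_1|/2$. Put $\nu=\xi_1^2$ and $\nu'=(\xi_1+2lk_1)^2$, so that $|\nu'-\nu|=4l|k_1||\xi_1+lk_1|\ge2$. Let $\tau_0$ be the left end of $I$. Let $\chi$ equal $1$ near $\tau_0$ and $0$ near the right end, with $|\chi^{(q)}|\le C_qh^{-q}$. Define
\[
b=\frac{\chi'e^{-\nu(\tau-\tau_0)}}{\nu'-\nu},\qquad
\omega=\chi e^{-\nu(\tau-\tau_0)}e_\xi+b\,(e_\xi-e_{\xi+2lk}).
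\]
Direct computation gives $(\partial_\tau-\partial_{x_1}^2)\omega=(b'+\nu'b)(e_\xi-e_{\xi+2lk})$. By \eqref{eq:edge} and telescoping, this equals $D\phi\cdot D\psi_k$ for
\[
\phi=2e^{k_1^2\tau}(b'+\nu'b)\sum_{p=1}^{l}\frac{e_{\xi+(2p-1)k}}{(\xi+(2p-1)k)\cdot k}.
\]
The denominators are at least $1$. Since $k_1^2\le M^2\le h^{-1}$ and $k_1^2\tau\le1$, the coefficients of $\partial_\tau^q\phi$ are bounded by $C_q(h^{-1}+|\xi|^2)^{q+2}$. Those of $\omega$ are bounded by $C/h$. All frequencies lie within $4M$ of $\xi$. The estimates follow from $|\xi|^pe^{-\delta|\xi|}\le C_p\delta^{-p}$.
\end{proof}

\begin{lem}\label{lem:null}
Let $k$ be admissible and let $\omega_0$ be real, with $\epsilon=\|\omega_0\|_3\le e^{-CM}$ for a sufficiently large $C$. There is a smooth solution of \eqref{eq:K} on $[0,M^{-2}]$ such that $\phi$ vanishes near both ends, $\psi(0)=\psi_k(0)+\omega_0$, $\psi=\psi_k$ near the right end, and
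\begin{equation}\label{eq:bounds}
\|\partial_\tau^q\phi\|_1\le e^{C_qM}\epsilon,\qquad\|\psi\|_1\le e^{CM}.
\end{equation}
\end{lem}
\begin{proof}
Divide $[0,M^{-2}/2)$ into consecutive intervals $I_i$, $i\ge0$, of length $h_i=2^{-i-2}M^{-2}$. Put $\rho_i=1+2^{1-i}$ and $\delta_i=2^{-i-1}$, so that $\rho_{i+1}=\rho_i-2\delta_i$.

Suppose that $\psi=\psi_k+\omega_i$ at the left end of $I_i$, and let $\epsilon_i=\|\omega_i\|_{\rho_i}$. Take $(\phi,\omega)$ from Lemma \ref{lem:linear} on $I_i$. The first bound of that lemma is at most $K2^{7i}\epsilon_i$, with $K=e^{CM}$. The function $\psi=\psi_k+\omega+r$ solves \eqref{eq:K} provided that
\begin{equation}\label{eq:r}
\partial_\tau r=\partial_{x_1}^2r+D\phi\cdot Dr+D\phi\cdot D\omega .
\end{equation}
If $K2^{7i}\epsilon_i\le1$, then Lemma \ref{lem:cauchy} applies with radius $\rho_i-\delta_i$ and loss $\delta_i$, because $h_i\le\delta_i$. It gives $\|r\|_{\rho_{i+1}}\le K^22^{14i}\epsilon_i^2$. At the right end of $I_i$ only $r$ remains, so $\epsilon_{i+1}$ satisfies the same bound.

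Thus $d_i=K^22^{14(i+1)}\epsilon_i$ satisfies $d_{i+1}\le d_i^2$. By hypothesis $d_0\le1/2$. The construction therefore continues for all $i$, and $d_i\le2d_02^{-2^i}$. On $I_i$ we obtain
\[
\|\partial_\tau^q\phi\|_1\le e^{C_qM}2^{C_qi}2^{-2^i}\epsilon,\qquad\|\psi-\psi_k\|_1\le2d_i .
\]
Hence $(\phi,\psi)$ extends smoothly by $(0,\psi_k)$ beyond $M^{-2}/2$, and \eqref{eq:bounds} holds.
\end{proof}

\subsection{CHANGING THE FREQUENCY}
An exponentially small drift can replace a plane wave by a more slowly decaying one, whose second frequency is almost arbitrary.

\begin{lem}\label{lem:switch}
Let $k,k'$ be admissible, with $k_1=3k_1'$ and $|(k'-k)\cdot k|\ge1$. Let $0<\epsilon\le e^{-CM}$ for a sufficiently large $C$. On an interval of length $2M^{-2}+(k_1')^{-2}\log(1/\epsilon)$ there is a smooth solution of \eqref{eq:K} which takes $\cos(k\cdot x)$ to $c\cos(k'\cdot x)$, with $0<c\le\epsilon^2$. It satisfies \eqref{eq:bounds}, and $\phi$ vanishes near both ends.
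\end{lem}
\begin{proof}
On $[0,M^{-2}]$ take $\phi=\varphi(\tau)\cos((k'-k)\cdot x)$. Then
\[
D\phi\cdot D\psi_k=\tfrac12\varphi\,e^{-k_1^2\tau}\,((k'-k)\cdot k)\,\big[\cos((k'-2k)\cdot x)-\cos(k'\cdot x)\big].
\]
Choose $\varphi$ to be a multiple of a rescaled nonnegative bump function, such that the solution of \eqref{eq:lin} starting from $0$ ends at
\[
\epsilon\cos(k'\cdot x)+\epsilon'\cos((k'-2k)\cdot x).
\]
Then $|\epsilon'|\le C\epsilon$ and $|\varphi^{(q)}|\le C_qM^{2q+2}\epsilon$. Lemma \ref{lem:cauchy}, with $\rho=4$ and $\delta=1$, gives a solution of \eqref{eq:r} with $\|r\|_3\le e^{CM}\epsilon^2$. Since $(k'-k)_1=-2k_1'$, the first component of each frequency of $r$ is an odd multiple of $k_1'$.

Next take $\phi=0$ for a time $(k_1')^{-2}\log(1/\epsilon)$. The modes $k'$, $k$ and $k'-2k$ are multiplied by $\epsilon$, $\epsilon^9$ and $\epsilon^{25}$ respectively. Each mode of $r$ is multiplied by at most $\epsilon$. We arrive at
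\[
\epsilon^2\big(\cos(k'\cdot x)+\omega_0\big),\qquad\|\omega_0\|_3\le e^{CM}\epsilon .
\]
We conclude by applying Lemma \ref{lem:null} with $k'$ in place of $k$.
\end{proof}

To increase the rate of decay we use a shear. For $\eta>0$ and any smooth function $p(\tau)$, the pair
\begin{equation}\label{eq:shear}
\phi=\frac{p'}{\eta}\,x_1x_2-\frac{pp'}{2\eta^2}\,x_2^2,\qquad
\psi=\exp\Big(-\int_0^\tau p^2\Big)\cos(p\,x_1+\eta x_2)
\end{equation}
solves \eqref{eq:K}, because $D\phi\cdot(p,\eta)=p'x_1$. The coefficients of $\phi$ are small when $\eta$ is large.

\subsection{PROOF OF THEOREM \ref{thm:extinction}}
For $j\ge j_0$, with $j_0$ large, put
\[
R=2^j,\qquad M=2R^4,\qquad\epsilon=e^{-R^5}.
\]
The $j$-th cycle starts at time $\tau_j$ from $A_j\cos(3R^3x_1)$, where $A_{j_0}=1$. It has four stages.
\begin{enumerate}
\item Take $\phi=0$ for a time $1/R$. The amplitude is multiplied by $e^{-9R^5}$.
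\item Use Lemma \ref{lem:switch} to pass from the frequency $(3R^3,0)$ to $(R^3,R^4)$.
\item Use \eqref{eq:shear} for a time $j^{-2}$, with $\eta=R^4$ and $p=R^3(1+71\chi(j^2\tau))$. Here $\tau$ is measured from the start of the stage, and $\chi$ is a fixed smooth function increasing from $0$ to $1$, constant near the ends of $[0,1]$. The frequency becomes $(72R^3,R^4)$.
\item Use Lemma \ref{lem:switch} to pass from $(72R^3,R^4)$ to $(24R^3,0)=(3(2R)^3,0)$.
\end{enumerate}
In stages (2) and (4) we have $k_1=3k_1'$ and $(k'-k)\cdot k\le-6R^6$. The remaining hypotheses of Lemma \ref{lem:switch} hold for large $j_0$. The cycle ends with the initial wave of the next cycle, and
\[
0<A_{j+1}\le e^{-9R^5}A_j .
\]
Its duration is at most $Cj^{-2}$. For large $j_0$ the total duration is less than $\tau_*$, and we make it equal to $\tau_*$ by prolonging stage (1) of the first cycle.

During the $j$-th cycle,
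\[
\|\partial_\tau^q\phi^0\|_1\le e^{C_qR^4-R^5},\qquad|B^{(q)}|\le C_q\,j^{2q+2}2^{-j},\qquad\|\psi\|_1\le A_je^{CR^4}.
\]
For each $q$ these bounds tend to $0$ as $j\to\infty$; for the last one, use $A_j\le e^{-9R^5/32}A_{j-1}$. So $\phi$ and $\psi$, extended by zero after $\tau_*$, are smooth, and (i) holds for large $j_0$.

Formula \eqref{eq:free} describes stage (1). This stage contributes at most $A_j^2/2$ to the integral in \eqref{eq:tail}. At all later times $\|D\psi\|_\infty\le\|\psi\|_1\le A_j$, because each cycle reduces the amplitude by $e^{-9R^5}$ in its first stage, which outweighs the factors $e^{CR^4}$. This proves \eqref{eq:tail}. \qed

\section{MAIN RESULT}

\subsection{THE COSTS}
Suppose that $\sigma$ is neither zero nor invertible, and fix $s_*\in(0,T)$. Choose orthonormal coordinates in which $\sigma\sigma^*$ is diagonal, with first entry $\alpha>0$ and second entry $0$. Apply Theorem \ref{thm:extinction} with $\tau_*=\frac\alpha2(T-s_*)$. From now on we regard $\phi$ and $\psi$ as functions of $(s,x)\in[0,T]\times\R^n$, through $\tau=\frac\alpha2(T-s)$.

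Put $U=-\frac{\alpha\lambda}2\phi$ and $L=\partial_s+\frac12\tr(\sigma\sigma^*D^2)$. Then
\begin{equation}\label{eq:Upsi}
L\psi=\frac1\lambda DU\cdot D\psi,\qquad U=\psi=0\ \text{ for }s\le s_*,\qquad U(T,\cdot)=0 .
\end{equation}
Define
\begin{equation}\label{eq:f}
f=-LU+\frac1{2\lambda}\big(|DU|^2+|D\psi|^2\big),\qquad b^\theta=\frac1\lambda(\theta D\psi-DU),\quad\theta=\pm1 .
\end{equation}
The feedbacks $b^\theta$ are Lipschitz in $x$.

By \eqref{eq:free} with $j=j_0$, there is a final interval $[s_1,T]$ on which $U=0$ and $\psi=A(s)\cos(\zeta_{j_0}x_1)$ with $A>0$. On this interval, under $b^\theta$, the first coordinate of the state is a nondegenerate diffusion with periodic drift. So the expectation of $\int_{s_1}^T|D\psi|^2ds$ is a positive, continuous and periodic function of its starting point. Hence there is $a_0>0$ such that, for both signs,
\begin{equation}\label{eq:a0}
\frac1\lambda\,\E\Big[\int_{s_1}^T|D\psi(s,X(s))|^2ds\,\Big|\,\F^{s_1}\Big]\ge2a_0 .
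\end{equation}
Choose $g\in C^\infty(\R)$ with $g(a)=-|a|$ for $|a|\ge a_0$ and $g(a)>-|a|$ for $|a|<a_0$. Our costs are
\begin{equation}\label{eq:costs}
F(s,m)=\int f(s,x)\,m(dx),\qquad F_T(m)=g\Big(\int\psi(T,x)\,m(dx)\Big).
\end{equation}
By Theorem \ref{thm:extinction}(i), $f$ is the sum of a quadratic form and a function that is bounded with all its $x$-derivatives. We fix $\kappa$ small enough for (A1) to hold. Assumption (A2) is then immediate.

\subsection{BRANCHING FROM EVERY INITIAL LAW}

\begin{theorem}\label{thm:main}
Let $\sigma$ be neither zero nor invertible, and let $0<s_*<T$. For the smooth, time-dependent costs \eqref{eq:costs}, every $t\le s_*$ and every initial state $X$, the following hold.
\begin{itemize}
\item[(i)] $V(X,t)=0$.
\item[(ii)] There are exactly two optimal controls, given by the feedbacks $b^{+1}$ and $b^{-1}$. Both vanish on $[t,s_*]$.
\item[(iii)] The two optimal states have different laws at every time $s\in(s_*,T]$.
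\end{itemize}
\end{theorem}
\begin{proof}
For a control $v$, put $\tilde v=v+DU/\lambda$, where functions are evaluated at $(s,X(s))$. It\^o's formula for $U$ and $\psi$, together with \eqref{eq:Upsi} and \eqref{eq:f}, gives
\begin{gather}
\E\int_t^T\Big(\frac\lambda2|v|^2+f\Big)ds=\E\int_t^T\Big(\frac\lambda2|\tilde v|^2+\frac1{2\lambda}|D\psi|^2\Big)ds,\label{eq:id1}\\
d\psi(s,X(s))=\tilde v\cdot D\psi\,ds+D\psi\cdot\sigma\,dw,\qquad\psi(t,X)=0.\label{eq:id2}
\end{gather}
Let $a=\E\psi(T,X(T))$. Completing the square, we find for either sign $\theta$ that
\begin{equation}\label{eq:square}
J_{X,t}(v)=\frac\lambda2\,\E\int_t^T|v-b^\theta|^2ds+\theta a+g(a).
\end{equation}
Choose $\theta$ with $\theta a=|a|$. This shows that $J_{X,t}(v)\ge0$, and that equality forces $v$ to be one of the two feedback controls.

Conversely, under $b^\theta$ we have $\tilde v=\theta D\psi/\lambda$, so \eqref{eq:id2} gives
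\begin{equation}\label{eq:sep}
\theta\,\E\psi(s,X(s))=\frac1\lambda\,\E\int_t^s|D\psi|^2dr .
\end{equation}
By \eqref{eq:a0}, $\theta a\ge2a_0$. Hence $g(a)=-\theta a$, and the cost \eqref{eq:square} is zero.

Finally, each interval $(s_*,s)$ contains one of the stages \eqref{eq:free}. So the right side of \eqref{eq:sep} is positive for every $s>s_*$. This proves (iii), and it shows that the two controls are distinct.
\end{proof}

Combining the theorem with Proposition \ref{prop:ends} gives the classification.

\begin{cor}
Branching is absent for all costs satisfying (A1) and (A2) if and only if $\sigma$ is zero or invertible.
\end{cor}

\begin{rem}
The two optimal controls are adapted to $X$ and the increments of $w$. So Theorem \ref{thm:main} also holds for the smaller class of controls used in \cite{BGY}. On $[0,s_*]$, the functions $V=0$ and $D_XV=0$ are classical solutions of the Bellman and master equations, and they carry no trace of the nonuniqueness.
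\end{rem}

\begin{rem}
Both functions $u=U-\theta\psi$ solve $-Lu+\frac1{2\lambda}|Du|^2=f$. Their terminal values are the functional derivatives of $F_T$ at the two optimal terminal laws. The corresponding potential mean field game therefore has two equilibria from every initial law at any time $t\le s_*$, and every player has expected cost zero in both.
\end{rem}

\section{THE PARTICLE SYSTEM}

Consider $N$ states $X^1,\dots,X^N$, driven by independent Wiener processes for a common filtration. At time $t$ they are independent, with a common law $m$ of finite second moment. The controls $v^i$ may use the whole filtration. With the costs \eqref{eq:costs}, the objective is
\[
J^N=\E\Big[\frac1N\sum_{i=1}^N\int_t^T\Big(\frac\lambda2|v^i|^2+f(s,X^i)\Big)ds+g(a^N(T))\Big],\qquad a^N(s)=\frac1N\sum_{i=1}^N\psi(s,X^i(s)).
\]
This is an ordinary control problem on $\R^{nN}$, so it has no branching, by Theorem \ref{thm:linear}. Instead, fluctuations of the particles decide the sign of $a^N(T)$.

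\begin{theorem}\label{thm:particles}
In the setting of Theorem \ref{thm:main}, there are integers $N_j\to\infty$ and constants $c_0,p_0>0$ with the following property. For every $t\le s_*$, every $m$ and every $N=N_j$, each control with $J^N\le\inf J^N+c_0/N$ satisfies
\[
\PP\big(a^N(T)\ge a_0/2\big)\ge p_0,\qquad\PP\big(a^N(T)\le-a_0/2\big)\ge p_0 .
\]
In particular, for controls within $o(1/N)$ of optimality, the terminal empirical measures do not converge in probability to a deterministic law.
\end{theorem}
\begin{proof}
Put $\tilde v^i=v^i+DU(s,X^i)/\lambda$ and $e(s)=\frac1N\sum_i|D\psi(s,X^i)|^2$. By \eqref{eq:id1} and \eqref{eq:id2},
\begin{gather}
J^N=\E\Big[\int_t^T\Big(\frac\lambda{2N}\sum_i|\tilde v^i|^2+\frac e{2\lambda}\Big)ds+g(a^N(T))\Big],\label{eq:JN}\\
da^N=\frac1N\sum_i\tilde v^i\cdot D\psi(s,X^i)\,ds+d\mathcal M,\qquad a^N(t)=0,\notag
\end{gather}
where $\mathcal M$ is a martingale with $d\langle\mathcal M\rangle\le\frac\alpha Ne\,ds$.

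\emph{Lower bound.} Fix a control. Let $p=\PP(a^N(T)\ge0)$, $\beta=N/(\alpha\lambda)$ and
\[
\Lambda(a)=\beta^{-1}\log\big(pe^{\beta a}+(1-p)e^{-\beta a}\big).
\]
Then $\Lambda(0)=0$ and $\Lambda''=\beta(1-\Lambda'^2)\ge0$. By Young's inequality, the drift of $\Lambda(a^N)$ is at most
\[
\frac\lambda{2N}\sum_i|\tilde v^i|^2+\frac{\Lambda'^2}{2\lambda}e+\frac{1-\Lambda'^2}{2\lambda}e,
\]
which is the integrand in \eqref{eq:JN}. So $J^N\ge\E[(\Lambda+g)(a^N(T))]$. In the definition of $\Lambda$, keep only the first exponential when $a\ge0$ and only the second when $a<0$. This gives
\begin{equation}\label{eq:lower}
J^N\ge\E\big[|a^N(T)|+g(a^N(T))\big]-\frac{\alpha\lambda}N H(p),\qquad H(p)=-p\log p-(1-p)\log(1-p).
\end{equation}

\emph{Upper bound.} For $j>j_0$ let $t_j=T-2\tau_j/\alpha$. Use $\tilde v^i=0$ on $[t,t_j]$. After that, use the feedback $b^\theta$ for all particles, where $\theta$ is the sign of $a^N(t_j)$, with $\theta=1$ at zero. Then
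\[
\E[\theta a^N(T)]=\E|a^N(t_j)|+\frac1\lambda\E\int_{t_j}^Te\,ds,
\]
and \eqref{eq:JN} becomes
\[
J^N=\frac1{2\lambda}\E\int_t^{t_j}e\,ds-\E|a^N(t_j)|+\E\big[\theta a^N(T)+g(a^N(T))\big].
\]
We estimate the three terms, with constants independent of $j,N,t,m$. The first is at most $CA_j^2$, by \eqref{eq:tail}.

For the second, the variables $\psi(t_j,X^i(t_j))/A_j=\cos(\zeta_jX_1^i(t_j))$ are independent and bounded by $1$. They are centered, by \eqref{eq:id2}. During the stage \eqref{eq:free}, which ends at $t_j$ in the variable $s$, the coordinate $X_1^i$ receives an independent Gaussian increment of variance $2^{1-j}$. Hence $|\E\cos(2\zeta_jX_1^i(t_j))|\le1/2$, and each variable has variance at least $1/4$. H\"older's inequality, with the second and fourth moments of the sum, gives $\E|a^N(t_j)|\ge cA_j/\sqrt N$.

In the third term, the integrand is bounded and vanishes when $\theta a^N(T)\ge a_0$. Given $\F^{t_j}$, the variable $\theta a^N(T)$ is an average of independent bounded variables. Its conditional mean is at least $2a_0$, by \eqref{eq:a0}. Hoeffding's inequality bounds this term by $Ce^{-cN}$. Altogether,
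\[
\inf J^N\le CA_j^2-\frac{cA_j}{\sqrt N}+Ce^{-cN}.
\]
Take $N_j=\lfloor(c/(2CA_j))^2\rfloor$. For large $j$ we get $\inf J^{N_j}\le-2c_0/N_j$, with $c_0>0$.

\emph{Conclusion.} A control as in the statement has $J^N\le-c_0/N$. The expectation in \eqref{eq:lower} is nonnegative, so $H(p)\ge c_0/(\alpha\lambda)$. Thus $p$ stays away from $0$ and $1$. The same inequality shows that the expectation is $O(1/N)$. Since $|a|+g(a)$ has a positive minimum on $[-a_0/2,a_0/2]$, we get $\PP(|a^N(T)|<a_0/2)=O(1/N)$. Discarding finitely many $j$ finishes the proof.
\end{proof}

\appendix

\section{\label{app:A}Proofs of the statements in Section \ref{sec:positive}}

\subsection{Proof of Proposition \ref{prop:ends}}
Let $v,v'$ be optimal from $(X,t)$, and let $[t,s_0]$ be the largest initial interval on which they agree. Suppose that $t<s_0<T$. In this proof, a prime marks the objects attached to $v'$.

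\emph{The case $\sigma=0$.} The frozen cost of each path is at least $u(t,X)$. By Lemma \ref{lem:frozen} and (F1), equality holds almost surely. So almost every path solves the Euler--Lagrange equation
\[
\lambda\ddot X(s)=Q(s)X(s)+D_x\frac{\partial G}{\partial m}(s,\mathcal L_{X(s)})(X(s)),
\]
and the same holds for $X'$. The right side is Lipschitz in $L^2$, and the two solutions have the same position and velocity at $s_0$. Gronwall's lemma gives $v=v'$, a contradiction.

\emph{The case of invertible $\sigma$.} By Lemma \ref{lem:frozen} and (F2), $v$ and $v'$ are the feedbacks of their frozen problems. Thus $\hat X$ and $\hat X'$ are nondegenerate diffusions with bounded Lipschitz drifts. Let $\mu$ be the convolution of $\mathcal L_X$ with $e^{-\sqrt{1+|x|^2}}$. It is integrable, and $|D\mu|+|D^2\mu|\le C\mu$. By the two-sided Gaussian bounds \cite{Ar}, $\hat X(s)$ has a positive density for $s>t$, and this density is at most $C\mu$ for $s\ge s_0$.

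Positivity implies that $\Upsilon=\hat u-\hat u'$ is constant in $x$ at time $s_0$. Subtracting that constant, we may assume $\Upsilon(s_0,\cdot)=0$. Gronwall's lemma gives, for $s\ge s_0$,
\[
d(m(s),m'(s))\le\E|X(s)-X'(s)|\le C\int_{s_0}^s\|D\Upsilon(r)\|_{L^2(\mu)}\,dr .
\]
Let $\Theta=\sqrt\mu\,\Upsilon$ and $\mathsf A(s)=-\frac12\tr(\hat a(s)D^2)$. Subtracting the two equations \eqref{eq:hat}, we obtain
\begin{equation}\label{eq:ineq}
\|(\partial_s-\mathsf A)\Theta\|_{L^2}\le C\|\Theta\|_{H^1}+C\int_{s_0}^s\|\Theta(r)\|_{H^1}\,dr .
\end{equation}

We use a classical Carleman estimate. On $I=[s_0,s_0+\delta]$ put $\ell=s-s_0+\delta$ and $\gamma=\ell^{-k}$, with $k\ge1$. For small $\delta$, and $\Xi$ vanishing at both ends of $I$,
\begin{equation}\label{eq:carleman}
\int_I\gamma^2\|(\partial_s-\mathsf A)\Xi\|_{L^2}^2\,ds\ge\frac c\delta\int_I\gamma^2\|\Xi\|_{H^1}^2\,ds,
\end{equation}
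with $c$ independent of $k$ and $\delta$. Indeed, $\gamma(\partial_s-\mathsf A)\Xi=(\partial_s+k/\ell-\mathsf A)(\gamma\Xi)$. Expand the square, integrate by parts in $s$, and take the Fourier transform in $x$. The left side of \eqref{eq:carleman} then dominates the quadratic form in $\gamma\Xi$ with symbol
\[
\Big(\frac k\ell-\mathsf A\Big)^2+\frac k{\ell^2}+\partial_s\mathsf A\ \ge\ \frac{\mathsf A}{2\ell}+\frac k{4\ell^2}-C\mathsf A .
\]
Since $\delta\le\ell\le2\delta$, this proves \eqref{eq:carleman}.

Apply \eqref{eq:carleman} to $\chi\Theta$, where $\chi=1$ on the first half $I_1$ of $I$ and $\chi=0$ near $s_0+\delta$. Because $\gamma$ decreases, both terms on the right of \eqref{eq:ineq} can be absorbed on $I_1$ when $\delta$ is small. We obtain
\[
\int_{I_1}\gamma^2\|\Theta\|_{H^1}^2\,ds\le C_\delta\,\gamma(s_0+\delta/2)^2 .
\]
Letting $k\to\infty$ gives $\Theta=0$ on $I_1$. So the feedbacks agree on $I_1$, which contradicts the choice of $s_0$. \qed

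\subsection{Proof of Theorem \ref{thm:linear}}
Here the frozen problem is the original one. Let $\partial^+u$ denote the superdifferential of $u$ in $x$. For any control $v$, It\^o's formula for the smooth function $u^\epsilon$ of (F3) gives
\[
\frac1{2\lambda}\E\int_t^T|\lambda v+Du^\epsilon|^2ds=J_{X,t}(v)-\E u^\epsilon(t,X)+\frac\epsilon2\,\E\int_t^T\Delta u^\epsilon\,ds .
\]
By (F1), $\Delta u^\epsilon\le C$, and every limit point of $Du^\epsilon(s,x)$ belongs to $\partial^+u(s,x)$. Fatou's lemma yields
\begin{equation}\label{eq:gap}
\E\int_t^T\dist\big(-\lambda v(s),\partial^+u(s,X(s))\big)^2ds\le2\lambda\big(J_{X,t}(v)-V(X,t)\big).
\end{equation}
In particular, every optimal control satisfies $-\lambda v\in\partial^+u(s,X(s))$ almost everywhere.

Let $v$ be optimal, put $Z=-\lambda v$, and fix $s_0>t$. For $a\in\R^n$, let $v^a=v+\frac a{s_0-t}1_{[t,s_0]}$. This control shifts the state by $a$ after time $s_0$. Since the costs have bounded Hessians,
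\[
\big(J_{X,t}(v^a)-V(X,t)\big)+\big(J_{X,t}(v^{-a})-V(X,t)\big)\le C|a|^2,
\]
where $C$ may depend on $s_0-t$. Both terms are nonnegative. Hence \eqref{eq:gap} gives
\begin{equation}\label{eq:shift}
\E\int_{s_0}^T\dist\big(Z(s),\partial^+u(s,X(s)+a)\big)^2ds\le C|a|^2 .
\end{equation}

For $\varrho>0$ define
\[
K_\varrho(s)=\varrho^{-1}\sup\big\{|p-Z(s)|:\ p\in\partial^+u(s,x),\ |x-X(s)|\le\varrho\big\}.
\]
Take $p$ and $x$ as in this supremum. Among the $2n$ coordinate vectors of length $2\sqrt n\,\varrho$, choose $a$ with $(Z-p)\cdot a\ge2\varrho|p-Z|$. Put $y=X(s)+a-x$. For every $p_a\in\partial^+u(s,X(s)+a)$, semiconcavity gives $(p_a-p)\cdot y\le C|y|^2$. Therefore
\[
\varrho|p-Z|\le(Z-p)\cdot y\le|p_a-Z||y|+C|y|^2,\qquad|y|\le3\sqrt n\,\varrho .
\]
Summing \eqref{eq:shift} over the $2n$ vectors, we get $\E\int_{s_0}^TK_\varrho^2\,ds\le C$, uniformly in $\varrho$. By Fatou's lemma, almost surely
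\begin{equation}\label{eq:liminf}
\liminf_{j\to\infty}\int_{s_0}^TK_{2^{-j}}^2\,ds<\infty .
\end{equation}

Now let $v'$ be optimal and equal to $v$ on $[t,s_0]$, and let $\xi$ be the difference of the two states. Then $\lambda|\dot\xi|\le\varrho K_\varrho$ almost everywhere on $\{|\xi|\le\varrho\}$. Suppose that a path of $\xi$ is not identically zero. Let $r\ge s_0$ be the left end of a maximal interval on which $\xi\ne0$. For large $j$, let $r_j$ be the first time after $r$ at which $|\xi|=2^{-j}$. Then $r_j\downarrow r$, and
\[
\lambda\le\int_r^{r_j}K_{2^{-j}}\,ds\le(r_j-r)^{1/2}\Big(\int_{s_0}^TK_{2^{-j}}^2\,ds\Big)^{1/2}.
\]
This contradicts \eqref{eq:liminf}. Hence $v=v'$. \qed

\section{\label{app:B}Proofs of the statements in Section \ref{sec:kolmogorov}}

\subsection{Proof of Lemma \ref{lem:cauchy}}
Project the equation onto the frequencies $|\xi|\le N$. This gives a linear differential equation with bounded coefficients in a Banach space. Its solution $r_N$ has frequencies of the stated form. Let $\rho(\tau)$ start from $\rho$ and decrease at the rate $\|D\phi(\tau)\|_\rho$, so that $\rho(\tau)\ge\rho-\delta$. The term $\partial_{x_1}^2r_N$ does not increase the modulus of any coefficient. Hence
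\[
\frac d{d\tau}\|r_N\|_{\rho(\tau)}\le\big(\rho'(\tau)+\|D\phi\|_\rho\big)\|Dr_N\|_{\rho(\tau)}+\|S\|_\rho=\|S\|_\rho .
\]
Thus $r_N$ satisfies the required bound, and each of its coefficients is Lipschitz in $\tau$, uniformly in $N$. Extract a subsequence along which all of the countably many coefficients converge uniformly. The numbers $|\xi||\hat r_N(\xi)|$ are uniformly bounded and the coefficients of $D\phi$ are summable, so we may pass to the limit in the equation for each coefficient. The bound is preserved by Fatou's lemma. It allows us to sum the series, and its derivatives, in any smaller radius. The limit is therefore a classical solution. \qed

\end{document}
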